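# Trading Memory for Queries in Nonconvex Composition Optimization Takes a Table as Large as the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some variance reduced methods for composition optimization keep a table with one entry per sample, in order to spend memory instead of computation. Yet the best known query complexity, $O(n+\sqrt n\,\epsilon^{-2})$, is attained without a table. In this paper, we determine what memory can buy when the inner functions are losses of a linear model. The data are $N$ vectors in $\mathbb R^d$, stored in $n$ blocks, and one read returns a whole block. We prove that, for every smooth Lipschitz loss that is not affine, an algorithm with $bNd$ bits of memory needs $2^{-O(1+b)}\sqrt n\,\epsilon^{-2}$ reads, up to one pass. Thus a constant number of bits for every entry of the data set saves only a constant factor. The bound holds for all randomized algorithms when the blocks contain at least about $\sqrt N$ samples. Up to logarithms, it holds for every block size, including single samples, when the reading order is drawn in advance. We also give a method with a quantized table that needs $O(n+2^{-b/2}\sqrt n\,\epsilon^{-2})$ reads. For large blocks, a constant number of passes therefore requires, and is achieved with, $\Theta(Nd\log(\epsilon^{-2}/\sqrt n))$ bits.

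**CCS CONCEPTS:** • Theory of computation → Nonconvex optimization; • Computing methodologies → Machine learning.

**KEYWORDS:** Composition optimization, Variance reduction, Memory–query tradeoffs

## 1 INTRODUCTION

Finite-sum composition optimization is a standard model for risk-averse learning, portfolio management and policy evaluation [25]. It has the form

$$\min_{x\in\mathbb R^d}\ \frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big).\tag{1}$$

The paper [1] solves (1), with additional nonsmooth penalties, by two methods. The first follows SVRG [15] and keeps one snapshot. The second follows SAGA [12] and keeps the values and Jacobians of all samples, with the stated aim of exchanging memory for computation. When $n_1=n_2=n$, both bounds grow as $n^{2/3}$. Recursive estimators later reached $\sqrt n$ with no table at all [27]. This raises the question of how much memory it takes to do better.

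For black-box components, no amount of memory helps [22]. In data mining, however, a component is usually a known loss evaluated at stored data, and a program that reads the data knows the whole component. We therefore study

$$\min_{x\in\mathbb R^d}\ f(x)=F\big(x,G(x)\big),\qquad G=\frac1n\sum_{j=1}^nG_j,\qquad G_j(x)=\kappa\sum_{i=1}^r\ell\big((A_jx)_i\big).\tag{2}$$

This is (1) with inner maps $x\mapsto(x,G_j(x))$. The block $A_j\in\mathbb R^{r\times d}$ holds $r$ samples, $\ell$ is a known loss, and $\kappa>0$ is a known weight. There are $N=nr$ samples, so the data set and a per-sample SAGA table both have $Nd$ entries. Three cases illustrate the model.

- **Regularized learning.** With $F(x,y)=h(x)+y$, problem (2) covers logistic and Huber regression with a smooth nonconvex regularizer $h$.
- **Penalized average loss.** A nonlinear dependence on $y$ models, for example, a soft constraint on the empirical risk.
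- **Affine inner functions.** The average return of a portfolio is affine in $x$. One pass computes its Jacobian, and the inner function is then known everywhere.

In the last case a small summary replaces the data. Similarly, $O(d^2)$ numbers summarize a quadratic loss. One might hope that a Hessian, a higher-order tensor, a coreset or a large cache does the same for other losses. Existing lower bounds leave this possible for **two reasons**. **1)** Without a memory limit, $n$ reads reveal all the data, so black-box bounds do not apply. **2)** The memory lower bounds for optimization that we know of concern at most about $d^2$ bits, which can be far less than $Nd$.

We show that no such summary exists for any smooth Lipschitz loss that is not affine. Table 1 lists the results.

**Table 1:** Inner queries needed to reach $\|\nabla f\|\le\epsilon$. Here $K=L\Delta/\epsilon^2$, where $L$ is the smoothness and $\Delta$ the initial gap. Our lower bounds are shown up to an additive $n$, under the size conditions of Section 5.

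| Reference | Setting | Memory | Queries |
|---|---|---|---|
| [1], with $n_1=n_2=n$ | black-box components | snapshot or table | $O(n+n^{2/3}K)$ |
| [27] | black-box components | snapshot | $O(n+\sqrt nK)$ |
| [22] | black-box components | unlimited | $\Omega(n+\sqrt nK)$ |
| Theorem 1 | problem (2) | about $bNd$ bits | $O(n+2^{-b/2}\sqrt nK)$ |
| Theorem 2 | (2), $r\ge n+\log K$, all algorithms | $bNd$ bits | $\Omega(2^{-64b}\sqrt nK)$ |
| Theorem 3 | (2), any $r$, nonadaptive order | $bNd$ bits | $\Omega(2^{-64b}\sqrt nK/\log^5(NK))$ |

### 1.1 Challenges and Contributions

A lower bound at this memory size faces two **challenges**.

- The memory can hold many complete blocks, or a coarse copy of all of them. Arguments that limit the information extracted from each block do not apply.
- The hard outer function must check answers about the data, so it contains those answers. The proof has to prevent the algorithm from using it as external storage.

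Our **contributions** are as follows.

1) We prove memory–query lower bounds that persist when the memory exceeds one bit per entry of the data set. They hold for every non-affine smooth Lipschitz loss, and they place no restriction on computation.
2) We give a method that uses a quantized table as a control variate. Its leading term decreases exponentially in the number of bits per entry.
3) For large blocks, the two results determine the tradeoff up to the constant in the exponent. They determine the memory needed for a constant number of passes up to a constant factor.

## 2 RELATED WORKS

SARAH [19] and SPIDER [13] introduced the recursive estimator behind the $\sqrt n$ rate, and Zhang and Xiao [27] extended it to compositions. Matching black-box lower bounds are known under average smoothness [13, 28] and individual smoothness [22]. Our method applies the SPIDER estimator to the error of a table. Recentering a low-precision model at each snapshot appears in [11].

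Memory lower bounds are known for streaming regression [10, 23] and for convex optimization and feasibility [3, 7, 17, 18, 26]. The closest idea is that of Marsden et al. [17], who use a chain of stages to force an algorithm to relearn one random matrix. Sharan et al. [23] also ask how working memory trades against the number of data downloads.

Our proof uses several known techniques. The hidden chain follows [6], and the smooth selection of the first unfinished stage is in the spirit of [2]. Testing stored data by fresh challenges is the idea of proofs of retrievability [16]. We combine a union bound over memory states [4], repetition on independent challenges as in [8], and the selection of many queries that read the same cells [21]. Hao et al. [14] use a second oracle to record the answers of a computation. The Hermite bound for feature matrices is familiar from neural network theory [20].

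## 3 PRELIMINARIES

**Definition 1.** *A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.*

The paper [1] bounds the squared residual, so its $\epsilon$ corresponds to our $\epsilon^2$. Throughout, $K=L\Delta/\epsilon^2\ge2$.

**Assumption 1 (Loss).** *$\ell(0)=0$, and $\sigma=\ell'$ is 1-Lipschitz with $|\sigma|\le1$.*

**Assumption 2 (Data).** *$\kappa\|A_j\|^2\le L$ for all $j$, and $\Delta_G:=\sqrt{\kappa rL}\le K\epsilon$.*

**Assumption 3 (Outer function).** *$|\partial_yF|\le1$, and $(x,y)\mapsto F(x,\Delta_Gy)$ has an $L$-Lipschitz gradient.*

**Assumption 4 (Gap).** *$f(0)-\inf f\le\Delta$.*

Each $G_j$ is then $\Delta_G$-Lipschitz and $L$-smooth, and $f$ is $3L$-smooth. The bound $\Delta_G\le K\epsilon$ only serves to limit the word length. The loss and all scalar parameters are known to the algorithm. The blocks and $F$ are not.

**Definition 2.** *An algorithm with $S$ bits and $P$ steps has a read-only random seed of unlimited length. Its configuration consists of the step number, the number of reads so far, and an $S$-bit memory. In each of at most $P$ steps, the seed and the configuration determine one action:*

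- *read a block $j$ and receive $A_j$ exactly;*
- *query a point $(x,y)$ and receive $F(x,y)$ and $\nabla F(x,y)$; or*
- *stop and output a point.*

*The new memory is an arbitrary measurable function of the seed, the configuration and the reply. The algorithm is **nonadaptive** if the index of each read depends only on the seed and the number of earlier reads. It **solves** (2) if, on every instance satisfying Assumptions 1–4, its output is $\epsilon$-stationary with probability at least $2/3$.*

Nonadaptive orders include uniform mini-batches, full passes and random reshuffling. We count only reads. The number of outer queries enters our lower bounds only through a factor $\log P$ in the dimension.

### 3.1 Notations

Norms are Euclidean for vectors and spectral for matrices. Scalar functions act entrywise on vectors. The positive constants $c,C$ depend only on $\ell$ and may change between occurrences. We write $W=\log(2NdK)$.

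## 4 COMPOSITIONAL VARIANCE REDUCTION WITH A QUANTIZED TABLE

We collect the inner values and gradients in

$$\Psi_j(x)=\big(LG_j(x)/\Delta_G,\ \nabla G_j(x)\big),\qquad \Psi=\frac1n\sum_j\Psi_j .$$

For an estimate $\psi=(\psi_0,\psi_1)$ of $\Psi(x)$, one outer query gives

$$\Gamma(x,\psi)=\nabla_xF(x,y)+\partial_yF(x,y)\,\psi_1,\qquad y=\Delta_G\psi_0/L .$$

Fix $\delta\in(0,1]$. By the volume bound, the ball $\{A:\kappa\|A\|^2\le L\}$ has a $\delta\sqrt{L/\kappa}$-net with at most $(3/\delta)^{rd}$ points. The table stores a nearest net point $\hat A_j$ for each block. At a snapshot $\tilde x$ we also store the offsets $o_j=A_j\tilde x$. Together they define the model

$$\hat G_j(x)=\kappa\,\mathbf 1^T\ell\big(o_j+\hat A_j(x-\tilde x)\big).$$

Form $\hat\Psi_j$ and $\hat\Psi$ from $\hat G_j$ as above. They can be evaluated without reads, so only the residual

$$E_j(x)=(\Psi_j-\hat\Psi_j)(x)-(\Psi_j-\hat\Psi_j)(\tilde x)$$

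has to be sampled. In Algorithm 1, $[\cdot]$ rounds each coordinate toward zero to a multiple of $1/(2\sqrt d)$, and $0/0=0$.

> **Algorithm 1** com-QT for Nonconvex Composition Optimization
>
> **Input:** $\delta$, $\rho=\epsilon/(306L)$, $I=\lceil12\Delta/(\rho\epsilon)\rceil$, $s=\lfloor\sqrt{\delta n}\rfloor$, $M=\lceil\max(s,1)/\delta\rceil$.
>
> **Initialize:** $x_0=0$. Read all blocks and store the $\hat A_j$.
>
> **For** $t=0,\dots,I-1$, with $i=t\bmod M$:
> 1. If $i=0$, set $\tilde x=x_t$, read all blocks, and store the $o_j$ and $\Psi(\tilde x)$.
> 2. If $s=0$, set $\hat E_t=0$.
> 3. If $s\ge1$ and $s$ divides $i$, let $\hat E_t$ be the mean of $E_j(x_t)$ over $s^2$ independent uniform indices.
> 4. In the remaining case, let $\hat E_t$ be $\hat E_{t-1}$ plus the mean of $E_j(x_t)-E_j(x_{t-1})$ over $s$ such indices.
> 5. Set $\hat g_t=\Gamma\big(x_t,\ \Psi(\tilde x)+\hat\Psi(x_t)-\hat\Psi(\tilde x)+\hat E_t\big)$.
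> 6. Set $x_{t+1}=x_t-\rho\,[\hat g_t/\|\hat g_t\|]$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{I-1}$.

## 5 THEORETICAL ANALYSIS

We first analyze com-QT and then prove the lower bounds. All proofs are in Appendix A.

### 5.1 Query Complexity of com-QT

**Lemma 1.** *If offsets and running sums are stored with $O(W)$ bits per entry, then $\mathbb E\|\hat g_t-\nabla f(x_t)\|\le16L\rho$ for all $t$.*

**Theorem 1.** *Algorithm 1 is nonadaptive and solves (2). It makes $O(n+\sqrt{\delta n}\,K)$ reads and $O(K)$ outer queries, and it uses $Nd\log_2(3/\delta)+O((N+d)W)$ bits. For $\delta=1$, $O(dW)$ bits suffice.*

**Remark 1.** The case $\delta=1$ is the known rate [13, 27]. With $b$ bits per table entry, the second term is multiplied by $O(2^{-b/2})$.

### 5.2 Lower Bounds

From now on $\ell$ is not affine. The hard outer function has $T$ stages. Each stage shows a fresh random point, and it reveals the way forward only to an algorithm that knows the gradient of the data term there. The first lemma shows that these gradients depend on almost unrelated linear combinations of the samples.

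**Lemma 2.** *Let $r\le k\le N$ and $k\ge C$, and consider the following cases.*

*(a) $N\le k^2$. In this case $\lambda=1$ and $\beta\ge c$.*

*(b) $k\ge C\log^3N$. In this case $1\le\lambda\le C\log N$ and $\beta^2\ge c/\log N$.*

*In each case there are such numbers $\lambda$ and $\beta\le1$, and a matrix $\Theta\in\mathbb R^{N\times k}$ whose $r$-row blocks satisfy $\|\Theta_j\|\le C$, with the following property. The map $\phi(\xi)=N^{-1/2}\sigma(\lambda\Theta\xi)$ is $C\lambda/\sqrt k$-Lipschitz, and every subspace $V\subset\mathbb R^N$ of dimension at most $N/2$ satisfies*

$$\Pr_{\xi\sim\mathcal N(0,I_k)}\big[\operatorname{dist}(\phi(\xi),V)<\beta\big]\le p_0:=\exp(-ck\beta^2/\lambda^2).\tag{3}$$

**The data.** Fix $b\ge0$, an integer $T\ge1$, and the objects of Lemma 2. Let $m_0=\lceil8\log(100PT)\rceil$ and $m=d-Tm_0-k$, and suppose $m\ge d/2$. Write

$$x=(w_1,\dots,w_T,z,u)\in(\mathbb R^{m_0})^T\times\mathbb R^k\times\mathbb R^m .$$

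For a small absolute constant $\eta$ and a large constant $C_1$, set

$$Y=\frac{2^{32b+4}}\beta,\quad \Lambda=C_1\lambda Y,\quad \mu=\frac\eta{8\Lambda},\quad B=\frac{2C_1\Lambda}\mu\sqrt{\frac{kn}r},\quad a=\frac{2\lambda\sqrt k}B,\quad \kappa=\frac\mu{(C_1a)^2}.\tag{4}$$

Let $U=[U_1,\dots,U_n]\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, and define

$$A_jx=a(\Theta_jz+U_j^Tu).$$

Then $G$ depends only on $(z,u)$, and $G(z,0)$ does not depend on $U$. Put $v(z)=-\nabla_uG(z,0)$.

Draw independent *challenges* $\xi_t\sim\mathcal N(0,I_k)$ and set $z_t=B\xi_t/(2\sqrt k)$. By (4), $\kappa a\sqrt N/n=Y$. Hence the *answers* $v_t=v(z_t)$ are

$$v_t=v[\xi_t],\qquad v[\xi]:=-YU\phi(\xi).\tag{5}$$

**The outer function.** Draw independent uniform unit vectors $e_t\in\mathbb R^{m_0}$, called *keys*. Fix a smooth nondecreasing function $\varsigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define

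$$\omega(s)=\sqrt{1+\|s\|^2}-1,\qquad g(u)=\varsigma(2-\|u\|),\qquad D(\tau)=\int_0^\tau\varsigma(s-1)\,\varsigma(3B+1-s)\,ds,$$

$$\tau_t=2\langle e_t,w_t\rangle-\|w_t\|,\qquad \varphi_t=\frac\pi2\,\varsigma\Big(\frac{\tau_t}B-2\Big),\qquad \gamma_t=\cos^2\varphi_t\prod_{s<t}\sin^2\varphi_s .$$

Here $\tau_t$ measures progress in stage $t$, and the weights $\gamma_t$ select the first unfinished stage. Let $\bar z=\sum_t\gamma_tz_t$ and $\mathbb B=\{z:\|z\|\le B\}$. We take $F(x,y)=h(x)+y$, where

$$\begin{aligned}h(x)&=-G(z,0)+\tfrac12\|u\|^2+\tfrac12\operatorname{dist}(z,\mathbb B)^2+\eta\,\Phi(x)-\sum_tD(\tau_t),\\ \Phi(x)&=\omega(z-\bar z)+\sum_t\omega\big(w_t-3\gamma_t\,g(u-v_t)\,e_t\big).\end{aligned}\tag{6}$$

**Lemma 3.** *There are absolute constants $\eta\le1/4$ and $L_0\ge1$, and a choice of $C_1$, such that the following holds with probability at least $0.9$ whenever $k\ge C\log(2nT)$.*

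*(i) $h$ is $L_0$-smooth, and $\kappa\|A_j\|^2\le\mu$ for all $j$.*

*(ii) $f(0)-\inf f\le5BT$.*

*(iii) Every $x$ with $\|\nabla f(x)\|\le\eta/4$ has $\tau_T\ge1$.*

Set $\tau_0=1$. A point *passes stage $t$* if either $\tau_s\ge1$ for some $s\ge t$, or both $\tau_{t-1}\ge1$ and $\|u-v_t\|\le2$. Passing stage $t+1$ implies passing stage $t$.

Let $\nu_t$ be the first step whose outer query or output passes stage $t$, and let $\nu_0=1$. Stage $t$ is *fast* if $\nu_t<\infty$ and there are at most $q=\lfloor n/4\rfloor$ reads between steps $\nu_{t-1}$ and $\nu_t$.

**Lemma 4.** *Consider an algorithm with $P$ steps and $S\le bNd$ bits. Let $H=0$ if it is nonadaptive, and $H=n$ otherwise. Suppose*

$$\log(1/p_0)\ge C\big(H+\log(NT)\big),\qquad m\ge C\big(H+\log(PNT)\big).\tag{7}$$

*Then each stage is fast with probability at most $1/8$.*

These lemmas give the main results.

**Theorem 2 (All algorithms).** *Let $\ell$ satisfy Assumption 1 and not be affine. Suppose*

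$$N\ge C(n+\log K),\qquad d\ge C\big(r+n+(1+K/\sqrt n)\log(PNK)\big).$$

*For every $b\ge0$ there is a weight $\kappa$ for which every algorithm that solves (2) with $P$ steps and at most $bNd$ bits makes, in the worst case, at least*

$$c\,2^{-64b}\sqrt{\frac N{r+n+\log K}}\;K-n$$

*reads. If $r\ge n+\log K$, this is at least $c\,2^{-64b}\sqrt n\,K-n$.*

**Theorem 3 (All block sizes).** *Let $\ell$ be as in Theorem 2 and let $r\ge1$. Suppose*

$$N\ge C\log^4(NK),\qquad d\ge C\big(r+\log^4(NK)+(1+K/\sqrt n)\log(PNK)\big).$$

*For every $b\ge0$ there is a weight $\kappa$ for which every nonadaptive algorithm that solves (2) with $P$ steps and at most $bNd$ bits makes, in the worst case, at least*

$$c\,2^{-64b}\,\frac{\sqrt n\,K}{\log^5(NK)}-n$$

*reads.*

Let $Q^*(S)$ be the least number of reads with which (2) can be solved using $S$ bits and $P$ steps, in the worst case over $\kappa$.

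**Corollary 1.** *In the setting of Theorem 2, suppose $r\ge n+\log K$, $d\le2^N$ and $P\ge C(n+\sqrt nK)$. For every $S\ge CdW$, with $b=S/(Nd)$,*

$$c\,2^{-64b}\sqrt n\,K-n\ \le\ Q^*(S)\ \le\ C\big(n+2^{-b/2}\sqrt n\,K\big).$$

*In particular, as $K/\sqrt n\to\infty$, the least memory that permits $O(n)$ reads is $\Theta\big(Nd\log(K/\sqrt n)\big)$ bits.*

**Remark 2.** These bounds reach well beyond quadratic memory. Let $P$ be polynomial in $n$. With $r=2n$, $K=n$ and $d=\Theta(n)$, every algorithm with $d^3$ bits needs $\Omega(\sqrt n)$ passes. With $r=1$ and $K=n^{1/2+\alpha}$, Theorem 3 applies in dimension $n^{\alpha+o(1)}$ and allows $d^{1+1/\alpha-o(1)}$ bits. Thus no fixed polynomial in $d$ is enough for a nonadaptive method. Since the hard $F$ is linear in $y$, the bounds already hold for logistic regression with a smooth nonconvex regularizer.

**Remark 3.** The results have three limits.

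- The hard regularizer depends on the data and is available only through its oracle.
- The constants $1/2$ and $64$ in the exponents differ.
- For small blocks with adaptively chosen indices, Theorem 2 is not tight, and it does not cover $r=1$. That case resembles lower bounds for systematic data structures, where barriers are known [9].

## 6 CONCLUSIONS

We have shown that memory can be exchanged for queries in nonconvex composition optimization. For linear models with a non-affine loss, however, the exchange begins only when the memory holds the whole data set at growing precision. This is true up to constants for all algorithms on large blocks, and up to logarithms for nonadaptive sampling at every block size. Below that memory size, a recursive estimator with a few stored vectors is already optimal to the same accuracy.

## A SUPPLEMENTARY MATERIALS

We use the following standard facts. For (F1)–(F4), see [5, 24].

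- **(F1)** An $\alpha$-Lipschitz function of a standard Gaussian vector has variance at most $\alpha^2$. Each one-sided deviation by $s$ from its mean has probability at most $e^{-s^2/(2\alpha^2)}$.
- **(F2)** A $p\times p'$ matrix of independent standard Gaussians or random signs has norm at most $C(\sqrt p+\sqrt{p'}+s)$, with probability at least $1-2e^{-s^2}$.
- **(F3)** For $U$ as in Section 5.2 and a bounded set $\mathcal S\subset\mathbb R^N$, Chevet's inequality gives $\mathbb E\sup_{s\in\mathcal S}\|Us\|\le C(\sup_{s\in\mathcal S}\|s\|+\mathrm w(\mathcal S)/\sqrt m)$, where $\mathrm w$ is the Gaussian width. By the Sudakov–Fernique inequality, an $\alpha$-Lipschitz map multiplies the width by at most $\alpha$.
- **(F4)** A uniform unit vector in $\mathbb R^{m_0}$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-m_0/8}$.
- **(F5)** The orthonormal Hermite polynomials satisfy $\mathsf H_p'=\sqrt p\,\mathsf H_{p-1}$. For unit vectors $\theta,\theta'$, we have $\mathbb E\,\mathsf H_p(\langle\theta,\xi\rangle)\mathsf H_{p'}(\langle\theta',\xi\rangle)=\mathbf 1_{p=p'}\langle\theta,\theta'\rangle^p$.

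### A.1 Theoretical Analysis of com-QT

**Proof of Lemma 1.** Assumption 3 and $\|\nabla G\|\le\Delta_G$ give

$$\|\Gamma(x,\psi)-\nabla f(x)\|\le\|\psi_1-\nabla G(x)\|+\sqrt2\,|\psi_0-LG(x)/\Delta_G|\le2\|\psi-\Psi(x)\|.\tag{8}$$

Let $x'=x-\tilde x$. The first coordinate of $E_j(x)$ has absolute value at most

$$\frac L{\Delta_G}\,\kappa\sqrt r\,\|(A_j-\hat A_j)x'\|\le\delta L\|x'\|.$$

The remaining coordinates equal

$$\kappa(A_j-\hat A_j)^T\big[\sigma(o_j+A_jx')-\sigma(o_j)\big]+\kappa\hat A_j^T\big[\sigma(o_j+A_jx')-\sigma(o_j+\hat A_jx')\big],$$

which has norm at most $2\delta L\|x'\|$. Within an epoch, $\|x'\|\le M\rho$, and $\delta M\le2\max(s,1)$. Therefore $\|E_j(x_t)\|\le6\max(s,1)L\rho$. Also, $E_j$ is $3L$-Lipschitz, because $\Psi_j$ and $\hat\Psi_j$ are $\sqrt2L$-Lipschitz.

The estimate of $\Psi(x_t)$ in step 5 has error $\hat E_t-\frac1n\sum_jE_j(x_t)$. If $s=0$, its norm is at most $6L\rho$. Otherwise it is a sum of martingale differences, coming from one restart and fewer than $s$ recursive steps. Its second moment is at most

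$$\frac{(6sL\rho)^2}{s^2}+s\cdot\frac{(3L\rho)^2}s=45L^2\rho^2 .$$

In both cases the expected norm is at most $7L\rho$.

It remains to account for rounding. The iterates lie on a grid and are stored exactly. All running sums, and the scaled offsets $\sqrt{\kappa L}\,o_j$, are bounded by $\epsilon\cdot\mathrm{poly}(N,d,K)$. Each $\hat\Psi_j$ is $\sqrt2$-Lipschitz in its scaled offset, and each estimate involves polynomially many additions. Hence $O(W)$ bits per entry keep the total rounding error below $L\rho$. Now apply (8). □

**Proof of Theorem 1.** The rounded direction has norm at most 1. Its inner product with $\hat g_t$ is at least $\|\hat g_t\|/2$. Since $f$ is $3L$-smooth,

$$f(x_{t+1})\le f(x_t)-\frac\rho2\|\nabla f(x_t)\|+\frac{3\rho}2\|\hat g_t-\nabla f(x_t)\|+\frac32L\rho^2 .$$

Summing and using Lemma 1 gives

$$\frac1I\sum_{t<I}\mathbb E\|\nabla f(x_t)\|\le\frac{2\Delta}{\rho I}+51L\rho\le\frac\epsilon3 .$$

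Markov's inequality shows that the algorithm solves (2).

An epoch makes at most $n+3Ms\le7n$ reads and has length $M\ge\frac12\sqrt{n/\delta}$. Since $I=O(K)$, the total is $O(n+\sqrt{\delta n}\,K)$. The memory holds the table, $N$ offset entries, and a constant number of vectors and counters. For $\delta=1$ take $\hat A_j=0$. Then $\hat\Psi_j$ is constant, and neither the table nor the offsets are needed. □

### A.2 Theoretical Analysis of the Lower Bounds

**Proof of Lemma 2.** Expand $\sigma(\lambda s)=\sum_p\hat\sigma_p\mathsf H_p(s)$, and let $\mathcal T(\lambda,p_*)=\sum_{p\ge p_*}\hat\sigma_p^2$. The function $\sigma$ is bounded and nonconstant, so it is not a polynomial. Hence $\mathcal T(1,5)>0$.

We also claim that

$$\mathcal T(\lambda,p_*)\ge c/\lambda\qquad\text{for }\lambda\ge Cp_* .\tag{9}$$

Choose a smooth, compactly supported $\vartheta$ with $\int\sigma\vartheta'=1$. Write $\sigma(\lambda s)=\sigma_0(s)+\sigma_1(s)$, where $\sigma_0$ contains the degrees below $p_*$. In Gaussian $L^2$, we have $\|\sigma_0'\|\le\sqrt{p_*}$ and $\|\sigma_1\|^2=\mathcal T$. For $\lambda\ge1$, the Gaussian density is bounded below on the support of $\vartheta(\lambda\,\cdot)$. Integration by parts and Cauchy–Schwarz give

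$$1=-\int\sigma_0'(s)\vartheta(\lambda s)\,ds+\int\sigma_1(s)\,\lambda\vartheta'(\lambda s)\,ds\le C\sqrt{p_*/\lambda}+C\sqrt{\lambda\mathcal T}.$$

This proves (9).

Draw the entries of $\Theta$ independently and uniformly from $\{\pm k^{-1/2}\}$. By (F2) and Hoeffding's inequality, some outcome has unit rows $\theta_i$ with

$$\|\Theta_j\|\le C,\qquad\|\Theta\|\le C\sqrt{N/k},\qquad\max_{i\ne i'}|\langle\theta_i,\theta_{i'}\rangle|\le\chi:=C\sqrt{(\log N)/k}.$$

Fix this outcome. The Lipschitz bound on $\phi$ follows.

In case (a), take $p_*=5$ and $\lambda=1$. In case (b), take $p_*=\lceil\log_2(2N)\rceil$ and $\lambda=Cp_*$. In both cases $\chi\le1/2$ and $N\chi^{p_*}\le1/2$.

The matrices $(\langle\theta_i,\theta_{i'}\rangle^p)_{i,i'}$ are positive semidefinite for all $p$. For $p\ge p_*$ they dominate $I_N/2$, by diagonal dominance. So (F5) gives $\mathbb E\,\phi\phi^T\succeq\frac{\mathcal T}{2N}I_N$, and hence

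$$\mathbb E\operatorname{dist}(\phi(\xi),V)^2\ge\mathcal T/4 .$$

This distance is $C\lambda/\sqrt k$-Lipschitz in $\xi$, and the hypotheses give $k\ge C\lambda^2/\mathcal T$. The variance bound in (F1) shows that its mean is at least $\sqrt{\mathcal T}/3$. The tail bound in (F1) then gives (3) with $\beta=\sqrt{\mathcal T}/6$. □

**Proof of Lemma 3.** Note that $r\le k\le m$. The set $\phi(\{\|\xi\|\le2\sqrt k\})$ has radius at most 1 and Gaussian width at most $C\lambda\sqrt k$. By (F3), $\mathbb E\sup_{\mathbb B}\|v\|\le C\lambda Y$. For large $C_1$, Markov's inequality, (F1) and (F2) show that, with probability at least $0.9$,

$$z_t\in\mathbb B\ \text{ for all }t,\qquad\|A_j\|\le C_1a\ \text{ for all }j,\qquad\sup_{z\in\mathbb B}\|v(z)\|\le\Lambda .$$

We work on this event. Then $\kappa\|A_j\|^2\le\mu$, so $G$ is $\mu$-smooth. Also $\bar z\in\mathbb B$, since $\gamma_t\ge0$ and $\sum_t\gamma_t\le1$.

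*(i) Smoothness.* Consider independent bits, where bit $s$ equals 1 with probability $\sin^2\varphi_s$. Then $\gamma_t$ is the probability that the first zero is at position $t$. The joint law of the bits is the entrywise square of the unit vector

$$\psi=\bigotimes_s(\cos\varphi_s,\sin\varphi_s).$$

Let $\psi_A$ be obtained by rotating the factors indexed by $A$ through a right angle. These vectors are orthonormal. Along a unit direction $\alpha$ in $\varphi$-space,

$$\psi'=\sum_s\alpha_s\psi_{\{s\}},\qquad\psi''=-\psi+2\sum_{s<s'}\alpha_s\alpha_{s'}\psi_{\{s,s'\}}.$$

Thus $\|\psi'\|=1$ and $\|\psi''\|\le\sqrt3$. Grouping outcomes does not increase the $\ell_1$ norm, so Cauchy–Schwarz gives $\|\gamma'\|_1\le2$ and $\|\gamma''\|_1\le6$.

The functions $D(\tau_t)$ and $\varphi_t$ vanish where $\tau_t\le1$. Where $\tau_t\ge1/2$, we have $\|w_t\|\ge1/2$, so the first two derivatives of $\tau_t$ are bounded. The variables $w_t$ are separate. Therefore $\sum_tD(\tau_t)$ is $O(1)$-smooth, and the first two derivatives of $w\mapsto\gamma$ are $O(1/B)$ as maps from $\ell_2$ to $\ell_1$.

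It follows that the first two derivatives of $\bar z$ are $O(1)$. The same holds for the tuple of shifts $(3\gamma_tg(u-v_t)e_t)_t$, measured by the sum of the block norms. The first two derivatives of $\omega$ are bounded by 1. By the chain rule, $\Phi$ is $O(1)$-smooth, and its gradient in $u$ or in any single $w_t$ has norm at most an absolute constant $C_0$.

Fix $\eta=1/(4C_0+4)$. The other terms of $h$ are 1-smooth, which proves (i).

*(ii) Gap.* We have $f(0)\le\eta(B+3)\le B$. With $\delta_z=\operatorname{dist}(z,\mathbb B)$,

$$G(z,u)-G(z,0)\ge-(\Lambda+\mu\delta_z)\|u\|-\tfrac\mu2\|u\|^2 .$$

Since $\mu\le1/32$, adding $\frac12\|u\|^2+\frac12\delta_z^2$ gives at least $-\Lambda^2$. Finally $\Phi\ge0$, $D\le3B$ and $\Lambda^2\le B$. This proves (ii).

*(iii) Stationary points.* Suppose $\|\nabla f(x)\|\le\eta/4$. If $\tau_t\in[2,3B]$, the derivative of $-D(\tau_t)$ along $e_t$ is at most $-1$, while $\eta\Phi$ contributes at most $1/4$. So no $\tau_t$ lies in this interval.

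With $\Pi$ the projection onto $\mathbb B$,

$$\begin{aligned}\nabla_uf&=u+\nabla_uG(z,u)+\eta\nabla_u\Phi,\\ \nabla_zf&=\nabla_zG(z,u)-\nabla_zG(z,0)+(z-\Pi z)+\eta\nabla\omega(z-\bar z).\end{aligned}$$

These identities give

$$\|u-v(z)\|\le\tfrac14+\mu\|u\|,\qquad\delta_z\le\tfrac12+\mu\|u\|.$$

Together with $\|v(z)\|\le\Lambda+\mu\delta_z$, they imply $\|u\|\le2\Lambda$. Hence $\mu\|u\|\le\eta/4$.

Now take the component of $\nabla_zf$ along $z-\bar z$. Since $\langle z-\Pi z,z-\bar z\rangle\ge0$, we get $\|\nabla\omega(z-\bar z)\|\le1/2$. Therefore $\|z-\bar z\|<1$, and

$$\|u-v(\bar z)\|\le\tfrac14+\tfrac\eta4+\mu<1.\tag{10}$$

Suppose some $\tau_t<2$, and take the first such $t$. Then $\tau_s>3B$ for $s<t$. Near $x$, we have $\gamma_t=1$ and all other weights vanish. Thus $\bar z=z_t$, and (10) gives $g(u-v_t)=1$. As a function of $w_t$, the objective is locally

$$\eta\,\omega(w_t-3e_t)-D(\tau_t)+\text{constant}.$$

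The function $\tau_t$ is concave, 3-Lipschitz, and equal to 3 at $w_t=3e_t$. So $\|w_t-3e_t\|>1/3$, and moving toward $3e_t$ increases $\tau_t$. Since $D$ is nondecreasing, the derivative of $f$ in that direction is at most $-\eta/\sqrt{10}<-\eta/4$. This is a contradiction. Hence every $\tau_t$ exceeds $3B$. □

**Proof of Lemma 4.** Fix $t$.

*Step 1: a fast stage answers a fresh challenge.* Obtain $h_t$ from (6) by replacing $\tau_s$ with 0 for all $s\ge t$, and deleting the shift $3\gamma_tg(u-v_t)e_t$. Among the random objects, $h_t$ depends only on

$$e_1,\dots,e_{t-1},\qquad\xi_1,\dots,\xi_t,\qquad v_1,\dots,v_{t-1}.$$

The points that do not pass stage $t$ form an open set on which $h=h_t$. So the real run agrees with the run against $h_t$, up to and including the choice of the point at step $\nu_t$.

The run against $h_t$ is independent of the keys $e_s$ with $s\ge t$. By (F4), the probability that one of its points has $\tau_s\ge1$ for such an $s$ is at most $PTe^{-m_0/8}\le0.01$. Outside this event, the point at step $\nu_t$, if there is one, satisfies $\|u-v_t\|\le2$.

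For a configuration $\mathcal M$ and a challenge $\xi$, let $\operatorname{Run}(\mathcal M,\xi)$ be the continuation from $\mathcal M$ against $h_t$, with $\xi_t$ replaced by $\xi$. For a set $J$ of at most $q$ blocks, say that this run *answers within $J$* if it produces a point with $\|u-v[\xi]\|\le2$ after at most $q$ reads, all in $J$.

Let $\mathcal M^*$ be the configuration at the start of step $\nu_{t-1}$. Let $p$ be the probability that $\mathcal M^*$ exists and that $\operatorname{Run}(\mathcal M^*,\xi_t)$ answers within some $J$. It suffices to prove $p\le0.1$.

*Step 2: repetition.* Let $\mathcal F$ be generated by the seed, $U$, the keys and $\xi_1,\dots,\xi_{t-1}$. Before step $\nu_{t-1}$, all outer replies agree with $h_{t-1}$. Hence $\mathcal M^*$ is $\mathcal F$-measurable. For $t=1$, it is the initial configuration.

Let $p(\mathcal F)$ be the conditional probability of the event defining $p$. Some single $J$ has conditional answering probability at least $2^{-H}p(\mathcal F)$. In general this holds because there are at most $2^n$ sets. In the nonadaptive case, $\mathcal F$ determines the next $q$ indices.

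Set $R=\lfloor N/4\rfloor\ge N/8$, and draw fresh independent challenges $\xi_1',\dots,\xi_R'$. Let $\mathcal A$ be the event that there are a configuration $\mathcal M$ and a set $J$ such that all $R$ runs $\operatorname{Run}(\mathcal M,\xi_i')$ answer within $J$. By conditional independence and Jensen's inequality,

$$\Pr[\mathcal A]\ge(2^{-H}p)^R.\tag{11}$$

*Step 3: the challenges are spread out.* The *pool* consists of $\xi_1,\dots,\xi_{t-1},\xi_1',\dots,\xi_R'$. Let $V_J\subset\mathbb R^N$ be the coordinate subspace of the samples in the blocks $J$. For an ordered list $\xi_{(1)},\dots,\xi_{(R)}$ of distinct pool members, put

$$V_i=V_J+\operatorname{span}\{\phi(\xi_{(1)}),\dots,\phi(\xi_{(i-1)})\}.$$

Then $\dim V_i\le qr+R\le N/2$. Call position $i$ *far* if $\operatorname{dist}(\phi(\xi_{(i)}),V_i)\ge\beta$. Call the pool *spread* if, for every $J$, every such list has at least $R/2$ far positions.

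Apply (3) successively along a fixed list. Then take a union bound over $J$, the list, and the set of positions that are not far. This gives

$$\Pr[\text{the pool is not spread}]\le2^n(T+R)^R\,2^Rp_0^{R/2}.\tag{12}$$

*Step 4: one configuration rarely answers all challenges.* Fix the seed, the keys, a spread pool, $\mathcal M$ and $J$. Only $U$ remains random, and it still has its Gaussian law.

List the points of the $R$ runs in order, stopping each run before its first read outside $J$. Each point has an *address*, consisting of its run and its step. There are at most $RP$ addresses. Say that a point *hits* a pool member $\xi$ if $\|u-v[\xi]\|\le2$.

The function $h_t$ depends on $U$ only through the terms $g(u-v_s)$ with $s<t$. Such a term vanishes near every point that does not hit $\xi_s$. Thus an old answer can affect a reply only when the query already approximates that answer.

If all runs answer within $J$, at least $R$ members are hit. Record the first $R$ distinct members hit, breaking ties by index, together with the addresses of their first hits. There are at most $((T+R)RP)^R$ possible records.

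Fix a record, with list $\xi_{(1)},\dots,\xi_{(R)}$. For each $i$, simulate the run named in the $i$-th address up to the step named there. In this simulation, replace $g(u-v_s)$ by zero unless $\xi_s$ is among the first $i-1$ listed members. Let $u_i$ be the $u$-part of the resulting point. Set $u_i=0$ if the simulation leaves $J$ or produces no point at that address.

The vector $u_i$ is determined by the blocks in $J$ and the first $i-1$ listed answers. By (5), it is therefore a function of the restriction $U|_{V_i}$. If the record is the actual one, the simulation is exact, since earlier points hit only earlier listed members. In that case

$$\|u_i-v[\xi_{(i)}]\|\le2\qquad\text{for all }i.\tag{13}$$

Given $U|_{V_i}$, the vector $v[\xi_{(i)}]$ is Gaussian with covariance $Y^2\operatorname{dist}(\phi(\xi_{(i)}),V_i)^2I_m/m$. A ball of radius 2 in $\mathbb R^m$ has volume at most $(8\pi e/m)^{m/2}$. Multiplying by the maximal density shows that, at a far position, the $i$-th event in (13) has conditional probability at most

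$$\Big(\frac{2\sqrt e}{Y\beta}\Big)^m\le2^{-(32b+2)m}.$$

The earlier events in (13) are determined by $U|_{V_i}$. At least $R/2$ positions are far, so (13) has probability at most $2^{-(16b+1)mR}$.

*Step 5: union bound.* There are at most $P^22^S$ configurations. Summing over configurations, sets $J$ and records, and adding (12), gives

$$\Pr[\mathcal A]\le2^{n+R}(T+R)^Rp_0^{R/2}+P^2\,2^{S+n}\big((T+R)RP\big)^R\,2^{-(16b+1)mR}.$$

We have $n\le8R$ and $S\le bNd\le16bmR$. Combining with (11) and taking $R$-th roots yields

$$p\le2^H\Big[512(T+N)\sqrt{p_0}+256P^3N(T+N)\,2^{-m}\Big].$$

By (7), this is at most $0.1$. □

**Proof of Theorems 2 and 3.** Let $C_2$ be a sufficiently large constant.

- For Theorem 2, take $k=\max\{r,\lceil C_2(n+\log K)\rceil\}$. Then $k\le N\le k^2$, and we use Lemma 2(a).
- For Theorem 3, take $k=\max\{r,\lceil C_2\log^4(NK)\rceil\}\le N$, and use Lemma 2(b).

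Set

$$T=\Big\lfloor\frac{\eta^2K}{80L_0B}\Big\rfloor\le\frac K{\sqrt n}.$$

We prove that at least $nT/8$ reads are needed. We may assume $T\ge1$. The hypotheses on $d$ and the choices of $k$ give $m\ge d/2$, the condition of Lemma 3, and (7).

Rescale the instance. With $\varrho=4L_0\epsilon/(\eta L)$, replace

$$h(x)\ \text{ by }\ \frac{L\varrho^2}{L_0}h(x/\varrho),\qquad A_j\ \text{ by }\ A_j/\varrho,\qquad\kappa\ \text{ by }\ \frac{L\varrho^2}{L_0}\kappa .$$

On the event of Lemma 3, the smoothness bounds in Assumptions 2 and 3 hold, and the gap is at most $5BTL\varrho^2/L_0\le\Delta$. Before rescaling, $\sqrt{\kappa r}\le B$. Hence afterwards $\Delta_G/\epsilon\le4\sqrt{L_0}\,B/\eta\le K$. So the instance satisfies all the assumptions. Its $\epsilon$-stationary points correspond to the points in Lemma 3(iii), which pass stage $T$.

Consequently, with probability at least $0.9\cdot\frac23=0.6$, the instance is admissible and $\nu_T<\infty$. By Lemma 4 and Markov's inequality, at least half of the stages are fast with probability at most $1/4$.

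Thus, with probability at least $0.35$, the instance is admissible and the algorithm completes more than $T/2$ stages that are not fast. These occupy disjoint time intervals, each containing more than $n/4$ reads. So the algorithm makes at least $nT/8$ reads.

Finally, (4) gives $B\le C\,2^{64b}\lambda^2\beta^{-2}\sqrt{kn/r}$. Therefore

$$\frac{nT}8\ge c\,2^{-64b}\,\frac{\beta^2}{\lambda^2}\sqrt{\frac Nk}\;K-n .$$

In case (a), $\beta^2/\lambda^2\ge c$ and $k\le C(r+n+\log K)$, which proves Theorem 2. In case (b), $\beta^2/\lambda^2\ge c/\log^3N$ and $k\le Cr\log^4(NK)$, which proves Theorem 3. □

**Proof of Corollary 1.** The lower bound is Theorem 2.

For the upper bound, the hypotheses give $W=O(\min(N,d))$. So the additive memory term in Theorem 1 is at most $C_3Nd$ for a constant $C_3$. If $b\le C_3+2$, use Theorem 1 with $\delta=1$. Otherwise use $\delta=3\cdot2^{C_3-b}$. Either choice gives the stated number of reads.

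By the lower bound, $O(n)$ reads require $b\ge\frac1{64}\log_2(K/\sqrt n)-O(1)$. By the upper bound, $b=2\log_2(K/\sqrt n)$ suffices. □
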